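\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{Rate Versus Decoding Complexity for High-Resolution Sparse Sources Over Networks, Under Learning With Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the trade-off between rate and decoding complexity for the sparsely correlated sources of Feizi, M\'edard and Effros. Each of $n$ sources observes one coordinate of $\Phi x$. The vector $x$ has $k=\alpha n$ random $R$-bit entries on an unknown support, and $\Phi$ has independent uniform $P$-bit entries. We take $\alpha$ fixed, $\log n\ll R\ll n$ and $P=O(R)$. Our complexity lower bounds assume the subexponential hardness of learning with errors (LWE). They apply to all codes and block lengths, with preprocessing of $\Phi$ counted as running time.

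First, consider a receiver that knows the support and hears $k-\Delta$ sources, at a rate a constant factor above the entropy. For $P=\Theta(R)$ and $\Delta R\ge 24k\log n$, its decoding complexity is $2^{\tilde\Theta(\Delta^2/(kP))}$, up to polynomial factors. Then, consider an acyclic multicast network in which a fixed set of $\Theta(k\log(en/k))$ sources can reach every receiver at a vanishing rate. Let $F(u)$ be the maximum flow to the worst receiver when each source supplies at most $u$ bits. Up to an arbitrarily small relative margin, multicast is possible if and only if $F(R+P)\ge kR$, and it is possible in polynomial time if and only if $F(R)\ge kR$. Between these thresholds, the complexity is $2^{\tilde\Theta(n/R)}$ when all links have capacity $\Omega(R)$.
\end{abstract}

\section{Introduction}

The rates at which correlated sources can be sent over a network have long been known, for one link per source \cite{sw} and for general multicast \cite{ho}. The decoders in these theorems search through exponentially many candidates. Reference \cite{fme} asked how much rate must be given up to obtain a fast decoder. It considered $n$ sources whose message vector is $k$-sparse under a random transform, and proposed to transmit about $k\log(n/k)$ of them and to decode by linear programming. This gives one achievable point. It leaves open whether any loss is necessary, what the least loss is, and what a slower decoder can gain.

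Other work has developed efficient schemes. For example, reference \cite{avin} studied joint network and source codes for terminals with side information, and reference \cite{nabaee} combined quantized network coding with $\ell_1$ decoding. Reference \cite{liu} gave polar Slepian-Wolf codes whose block length is polynomial in the inverse gap to the entropy. Their decoders need the conditional distribution of each source given earlier ones, and computing it is the difficulty when $n$ is large. On the negative side, it is classical that pseudorandom sources cannot be compressed efficiently \cite{yao}. We do not know of earlier matching bounds on the polynomial-time rate region of sparsely correlated sources.

We give such bounds in the high-resolution regime $\log n\ll R\ll n$, with $k$ proportional to $n$. Here, the non-zero entries of the sparse vector have $R$ bits and the entries of the transform have $P=O(R)$ bits. A source message then has about $R+P$ bits, and an unrestricted decoder can use all of them. We show that, under an LWE hypothesis, \emph{a source is worth only $R$ bits to a polynomial-time decoder}. Nonlinear encoders, long blocks and cooperation among the encoders do not change this.

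First, in Section \ref{sec:tools}, we prove two properties of random integer measurements. They have no short kernel vectors, down to the information theoretic limit. Yet, under LWE, they cannot be efficiently distinguished from measurements that reveal only about $R$ bits each.

Then, in Section \ref{sec:tree}, we obtain the trade-off curve of a one-stage tree whose receiver knows the support. In Section \ref{sec:net}, we find the polynomial-time threshold and the unrestricted threshold of a general acyclic multicast network. The two coding schemes there are unconditional. They learn the support by compressive sensing, and for this they need a vanishing rate from a set of about $k\log(en/k)$ sources.

\section{Technical Background and Prior Work}\label{sec:background}

In this section, we state the published results that we use. Logarithms are to base two, and $\tilde\Theta$ hides a factor $O(\log n)$.

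\subsection{Compressive Sensing Background}

Let $\Psi$ be an $m\times n$ matrix with i.i.d.\ entries of mean zero, variance one and magnitude at most $2$. There is an absolute constant $\rho$ such that, if
\begin{equation}\label{eq:rip}
m\ge\rho k\log(en/k),
\end{equation}
then with probability $1-2^{-\Omega(m)}$ the matrix $\Psi/\sqrt m$ has the restricted isometry property required in \cite{crt} (see \cite{mpt}). In that case, for every $k$-sparse $x$ and every $v$ with $\|v\|_2\le\epsilon$, $\ell_1$ minimization computes from $\Psi x+v$ an estimate with
\begin{equation}\label{eq:l1}
\|\hat x-x\|_2=O(\epsilon/\sqrt m).
\end{equation}
For $m=n$, reference \cite{rv} bounded the least singular value:
\begin{equation}\label{eq:rv}
\Pr\big(s_{\min}(\Psi)\le\epsilon/\sqrt n\big)\le O(\epsilon)+2^{-\Omega(n)}.
\end{equation}

\subsection{Distributed Compression Background}

In a random linear network code, each edge carries uniformly random linear combinations of the symbols held by its tail. Reference \cite{ho} showed the following. If all source symbols can be routed to each receiver separately, then every receiver can solve for them, except with probability at most a polynomial in the network size divided by the field size. The same reference treated linearly correlated sources, and our polynomial-time scheme reduces to that case. For general correlation, it used minimum entropy or maximum probability decoding. Reference \cite{ram} showed that compression and network coding cannot in general be separated.

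\subsection{Lattice Background}\label{sec:lat}

Consider an integer lattice of rank $d$, and let $G\ge1$. Block reduction \cite{schnorr,gn,alns}, with the exact solver of \cite{mv}, finds a non-zero vector at most $2^G$ times longer than the shortest one. Its running time is polynomial in the input size, times
\begin{equation}\label{eq:bkz}
2^{O(z\log(2+z))},\qquad z=d/G.
\end{equation}
Reference \cite{lo} used lattice reduction to solve random subset sums. Reference \cite{gkz} used it to recover discrete signals from few measurements of very high precision.

Let $\chi$ be the rounded Gaussian distribution of standard deviation $\sqrt\lambda$, truncated to $[-\lambda,\lambda]$. The problem $\mathrm{LWE}(\lambda,Q)$ is to distinguish $(A,\,As+e\bmod Q)$ from a uniform pair. Here, $A\in\Z_Q^{\lambda\times\lambda}$ is uniform, and $s,e$ have independent entries drawn from $\chi$. This is the normal form \cite{acps} of the problem of \cite{regev}. It is at least as hard as quantumly approximating worst-case lattice problems within a factor $Q\cdot\poly(\lambda)$ \cite{prs}.

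\begin{defn}
The \textit{LWE hypothesis} is that there is $c_0>0$ with the following property. Whenever $Q\ge\lambda^2$ is a power of two and $\lambda/\log Q$ is large enough, circuits of size $2^{c_0\lambda/\log Q}$ have advantage at most $2^{-c_0\lambda/\log Q}$ on $\mathrm{LWE}(\lambda,Q)$.
\end{defn}

This is weaker than assuming that the exponent of block reduction is optimal for LWE. The reduction in Lemma \ref{lem:cut} is itself unconditional.

Replacing a uniform matrix modulo $Q$ by a lossy LWE matrix is a technique of \cite{gkpv,akpw,mp}. Treating the digits of a long number as separate equations linked by small carries appears in \cite{lps}. We combine these ideas to handle exact products over the integers. Related hardness results from lattices are in \cite{gvv}, for sparse regression, and \cite{vv}, for perceptrons and number partitioning.

\section{Compressive Sensing and Integer Lattices}\label{sec:tools}

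We first define the sources. Fix $\alpha\in(0,1)$ and let $k=\lfloor\alpha n\rfloor$. The integers $R$ and $P$ depend on $n$ and satisfy
\begin{equation}\label{eq:regime}
R/\log n\to\infty,\qquad R/n\to0,\qquad 1\le P=O(R).
\end{equation}
All statements are for sufficiently large $n$. Implied constants may depend on $\alpha$, on the margin $\delta$ below, and on the constants in the hypotheses.

\begin{defn}\label{def:source}
Let $q=2^P$, and let $\cA$ be the set of the $q$ odd integers between $-q$ and $q$. The $n\times n$ matrix $\Phi$ has independent entries uniform on $\cA$. It is drawn once and is known to all nodes. At each time $\tau$, independently, a support $S_\tau$ of size $k$ is drawn uniformly. The vector $x_\tau$ is zero outside $S_\tau$, and its entries on $S_\tau$ are independent and uniform on $\{1,\dots,2^R\}$. Source $i$ observes the $i$-th coordinate of $\mu_\tau=\Phi x_\tau$.
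\end{defn}

For $P=1$, this is Example 2 of \cite{fme}, rescaled and with the number of non-zero entries fixed. Probabilities include the choice of $\Phi$. The entries of $\Phi$ have variance $\nu^2=(q^2-1)/3\ge q^2/4$, so Section \ref{sec:background} applies to $\Phi/\nu$. In particular, $\Phi$ is singular with probability $2^{-\Omega(n)}$. Otherwise, the joint entropy of the sources is $(1+o(1))kR$.

\subsection{Finding the Support}

We call a fixed set of sources a \textit{probing set} if its size satisfies (\ref{eq:rip}), or if it contains all $n$ sources.

\begin{lem}\label{lem:probe}
Let $N\le n$. From $9\log n$ bits per sample of each source in a probing set, the supports $S_1,\dots,S_N$ can be found in polynomial time with probability $1-O(1/n)$.
\end{lem}

\begin{proof}
Each message has magnitude at most $nq2^R$. Quantize it with step $q2^R/n^7$, which takes at most $9\log n$ bits. If (\ref{eq:rip}) holds, then (\ref{eq:l1}) estimates each $x_\tau$ within $O(2^R/n^7)$. If all sources probe, then $s_{\min}(\Phi)\ge\nu/n^2$ with probability $1-O(1/n)$ by (\ref{eq:rv}), and inverting $\Phi$ gives error $O(2^R/n^{4.5})$. Except with probability $kN/n^3\le1/n$, all non-zero entries are at least $2^R/n^3$. Thresholding at half of this value gives the supports.
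\end{proof}

\subsection{Short Kernel Vectors}

For $x\in\Z^k$, let $\theta(x)=\Pr(\langle\phi,x\rangle=0)$, where $\phi$ is uniform on $\cA^k$. The bound $\theta(x)\le1/q$ for $x\neq0$ would credit each measurement with only $P$ bits. To obtain the other $R$ bits, we count the vectors for which $\theta(x)$ is large. The greedy selection below is in the spirit of inverse Littlewood-Offord theory \cite{tv,fjls}.

\begin{lem}\label{lem:count}
Let $P\ge2$, $B\ge1$ and $1\le a\le k$. Define
\[
L=\log(3nB),\quad b=P+L,\quad \sigma=aP-(k+1-a)L.
\]
Then,
\[
\sum_{x\in\Z^k:\ 0<\|x\|_\infty\le B}\theta(x)^a\le 2W+W^2,
\]
where $W=2^{-\sigma/2+14b^2+O(k\log b)}$.
\end{lem}

\begin{proof}
Let $\ell=\lceil k/2\rceil$. For an integer vector $x$ with at most $\ell$ entries, all in $[-B,B]$, let $\kappa(x)$ be the squared $\ell_2$ norm of the probability mass function of $\langle\phi,x\rangle$. Adding a coordinate cannot increase $\kappa$. We have $\kappa(0)=1$, and $2^{-b}\le\kappa(x)\le1/q$ for $x\ne0$.

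We count the vectors $x\in\Z^\ell$ in this box with $\kappa(x)\ge\kappa_0$. Scan the coordinates in order, starting with $H=\emptyset$. Add $j$ to $H$ if
\[
\kappa(x_{H\cup\{j\}})<\tfrac{19}{20}\,\kappa(x_H).
\]
Since $\kappa\ge2^{-b}$, at most $14b$ coordinates are added.

Suppose $j$ is not added and $x_j=y\ne0$. Let $g$ be the mass function for the current $x_H$, and let $f(w)=\sum_u g(u)g(u+w)$. Then $\sum_wf(w)=1$ and $f(0)=\|g\|_2^2\ge\kappa_0$. For $u\in\cA$, let $g_u$ be the translate of $g$ by $uy$, and let $\bar g$ be the average of these translates. We have
\[
\E_u\|g_u-\bar g\|_2^2=\|g\|_2^2-\|\bar g\|_2^2\le\|g\|_2^2/20.
\]
Hence, $\|g_u-\bar g\|_2\le\|g\|_2/2$ for all but at most $q/5$ values of $u$.

For any integer $1\le v\le q/2$, there are at least $q/2$ pairs $(u,u+2v)$ in $\cA$, and the exceptional values lie in at most $2q/5$ of them. For a remaining pair, $\|g_u-g_{u+2v}\|_2\le\|g\|_2$. Expanding the square gives
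\begin{equation}\label{eq:heavy}
f(2vy)\ge f(0)/2\qquad\text{for all }1\le v\le q/2.
\end{equation}
At most $2/\kappa_0$ integers $w$ satisfy $f(w)\ge f(0)/2$. By Chebyshev's bound, there are at least $q/(4P)$ primes $v\le q/2$. A non-zero $w$ with $|w|\le qB$ has at most $b$ prime factors, so it equals $2vy$ for at most $b$ pairs $(v,y)$ with $v$ prime. Therefore, given $x_H$, at most $8b^2/(q\kappa_0)$ non-zero values $y$ satisfy (\ref{eq:heavy}).

Now take $\kappa_0=2^{-i-1}/q$ for an integer $0\le i\le L$. Choose the final set $H$ and then the coordinates in order. This shows that the number of vectors with $2^{-i-1}<q\kappa(x)\le2^{-i}$ is at most
\[
2^\ell(2B+1)^{14b}(17b^22^i)^\ell\le2^{14b^2}(34b^2)^\ell\,2^{i(k+1)/2}.
\]
Each of them has $\kappa(x)^{a/2}\le2^{-a(P+i)/2}$. Since $i(k+1-a)-aP\le-\sigma$, summing over $i$ gives $\sum_{x\ne0}\kappa(x)^{a/2}\le W$.

Finally, split $x\in\Z^k$ into parts $x',x''$ of length at most $\ell$. By the Cauchy-Schwarz inequality, $\theta(x)\le\sqrt{\kappa(x')\kappa(x'')}$. Thus the required sum is at most $(1+W)^2-1$.
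\end{proof}

The absence of short kernel vectors gives a decoder, by the standard embedding of \cite{kannan}.

\begin{lem}\label{lem:embed}
Let $M$ be a matrix with $d$ columns over $\Z$ or $\F_p$, and let $y=Mx^*$ for an integer vector $x^*\in[0,2^R]^d$. Suppose $2^{G/2}\ge2\sqrt{d+1}$, and $Mx\ne0$ for all integer $x$ with $0<\|x\|_\infty\le2^{R+G}$. Then $x^*$ can be read from any $2^{G/2}$-approximate shortest vector of
\[
\Lambda=\{(x,2^Ru):x\in\Z^d,\ u\in\Z,\ Mx=uy\}.
\]
\end{lem}

\begin{proof}
The lattice contains $(x^*,2^R)$, of norm at most $2^R\sqrt{d+1}$. So the vector found satisfies
\[
\|x-ux^*\|_\infty\le2\cdot2^{G/2}2^R\sqrt{d+1}\le2^{R+G}.
\]
Since $M(x-ux^*)=0$, we get $x=ux^*$. The vector is non-zero, so $u\ne0$ and $x^*=x/u$.
\end{proof}

A basis of $\Lambda$ is computed in polynomial time by the Hermite normal form.

\subsection{A Computational Cut-Set Bound}

Consider a fixed set $I$ of $m$ sources and a block of $N$ samples. A helper sees everything and sends $Nc$ bits to a decoder. The decoder also knows $\Phi$, the supports, any shared random coins, and the messages of $I$. It must output $\mu_1,\dots,\mu_N$. Let $CX$ be the total number of bit operations of both parties, including any preprocessing of $\Phi$.

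\begin{lem}\label{lem:cut}
Suppose
\[
c+mR\le(k-\Delta)R,\qquad \Delta R\ge24k\log n.
\]
Let $\lambda=\lfloor\Delta/8\rfloor$, $T=\lceil k/\lambda\rceil$ and $Q=2^{PT}$. If the decoder succeeds with probability $s$, then a circuit of size $\poly(n,CX)$ has advantage at least $(s-2^{-\Omega(n)})/n$ on $\mathrm{LWE}(\lambda,Q)$.

In particular, if $P=\Theta(R)$ and $s\ge1/n$, the LWE hypothesis gives
\begin{equation}\label{eq:lower}
CX\ge2^{\Omega(\Delta^2/(kP))}/\poly(n).
\end{equation}
\end{lem}

Let us first explain the construction. If we used one LWE row for each row of $\Phi$, each measurement would reveal two $R$-bit numbers, one from the LWE error and one from the reduction modulo $q$. This would lose a factor of two. Instead, we cut each LWE row into $T$ digits. The resulting $T$ measurements share one error term, so together they reveal only $T+1$ numbers.

\begin{proof}
Given $V\in\{0,\dots,Q-1\}^{\lambda\times n}$, write
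\[
V=\sum_{j=0}^{T-1}q^jU_j,\qquad U_j\in\{0,\dots,q-1\}^{\lambda\times n}.
\]
Stack $U_0,U_1,\dots$ in this order and keep the first $m$ rows. Apply $u\mapsto2u-(q-1)$ to their entries, and use the result as the rows of $\Phi$ indexed by $I$. Draw the other rows and the sources as in Definition \ref{def:source}. Run the helper and the decoder for at most $CX$ steps. Accept if $\Phi$ is non-singular and the output is correct.

If $V$ is uniform, its digits are independent and uniform. Then $\Phi$ has exactly the right distribution, and we accept with probability at least $s-2^{-\Omega(n)}$.

Now suppose $V=AC+E\bmod Q$, where $C,E\in\Z^{\lambda\times n}$ have entries drawn from $\chi$. For an integer vector $x\in[0,2^R]^n$, divide with remainder:
\[
U_jx=qh_j+r_j,\qquad r_j\in\{0,\dots,q-1\}^\lambda.
\]
For every $j<T$,
\begin{equation}\label{eq:digits}
\sum_{i\le j}q^ir_i\equiv A(Cx)+Ex-\sum_{i<j}q^{i+1}h_i \pmod{q^{j+1}}.
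\end{equation}
Each coordinate of the left side lies in $[0,q^{j+1})$. So a coordinate of $r_j$ is determined by $Cx$, $Ex$ and the same coordinate of $h_0,\dots,h_{j-1}$. If a row of $U_j$ was kept, that row of each earlier $U_i$ was also kept. Hence, the $m$ messages of $I$ are determined by:
\begin{itemize}
\item the $m$ quotients of the rows that were kept,
\item the $2\lambda$ entries of $Cx$ and $Ex$,
\item the sum of the entries of $x$.
\end{itemize}
These are $m+2\lambda+1\le k$ integers of magnitude at most $n^22^R$. Note that $\Delta\ge8$ by (\ref{eq:regime}).

Fix $A,C,E,\Phi$, the supports and the coins. The logarithm of the number of possible decoder inputs, divided by $N$, is at most
\begin{align*}
&c+(m+2\lambda+1)R+3k\log n\\
&\qquad\le(k-\Delta)R+\tfrac38\Delta R+\tfrac18\Delta R=kR-\Delta R/2.
\end{align*}
If $\Phi$ is non-singular, there are $2^{NkR}$ equally likely message blocks. Thus we accept with probability at most $2^{-N\Delta R/2}=2^{-\Omega(n)}$.

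A hybrid argument over the $n$ columns of $V$ gives the stated advantage. Finally, $\lambda/\log Q=\Theta(\Delta^2/(kP))$, and $Q\ge\lambda^2$ when $P=\Theta(R)$. This gives (\ref{eq:lower}).
\end{proof}

\section{Distributed Source Coding and Decoding Complexity}

\subsection{A One-Stage Tree with $m$ Active Sources}\label{sec:tree}

As in \cite{fme}, suppose a fixed set of $m$ active sources send their whole messages to one receiver. The sum-rate is about $m(R+P)$. We assume that the receiver knows the supports, which Lemma \ref{lem:probe} supplies at a sum-rate of $o(kR)$. With $k$ independent equations, Gaussian elimination decodes. The next theorem gives the cost of using fewer.

\begin{thm}\label{thm:tree}
Assume (\ref{eq:regime}) and $P=\Theta(R)$, and fix $\delta>0$. Let $m=k-\Delta$, where $\Delta\ge1$ and $m(R+P)\ge(1+\delta)kR$. Define
\[
z=\frac{\Delta^2}{kP}.
\]
\begin{enumerate}
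\item[(a)] A receiver that knows the support can decode a single sample with probability $1-O(1/n)$ in time $2^{O(z\log(2+z))}\poly(n)$.
\item[(b)] Assume the LWE hypothesis and $\Delta R\ge24k\log n$. Then every scheme, of any block length, that succeeds with probability at least $1/n$ has $CX\ge2^{\Omega(z)}/\poly(n)$.
\end{enumerate}
\end{thm}

For example, take $P=R=\lceil\sqrt n\rceil$. About $n^{3/4}$ sources can be dropped in polynomial time. Beyond this point, the logarithm of the complexity grows as the square of the rate saved, up to logarithmic factors.

\begin{proof}
Part (b) is Lemma \ref{lem:cut} with $c=0$.

For (a), let $M$ be the $m\times k$ submatrix of $\Phi$ given by the active sources and the support. Each row lies in the span of the earlier rows with probability at most $1/q$. So, except with probability $m/q$, the matrix has rank $m$ and the lattice of Lemma \ref{lem:embed} has rank $\Delta+1$.

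For a small constant $\eta>0$, let
\[
G=\eta\min\{kP/\Delta,\sqrt{kP}\},\qquad B=2^{R+G}.
\]
Then $G\ge\eta P\gg\log n$. Apply Lemma \ref{lem:count} with $a=m$. Since $mP-\Delta R=m(R+P)-kR\ge\delta kR$, we have
\[
\sigma\ge\delta kR-2\eta kP-o(kR),\quad b^2\le2\eta^2kP+o(kR).
\]
For small enough $\eta$, this gives $W=2^{-\Omega(kR)}$. The sum in Lemma \ref{lem:count} is the expected number of kernel vectors of $M$ with $0<\|x\|_\infty\le B$. So Lemma \ref{lem:embed} applies, except with probability $2^{-\Omega(kR)}$. Since $(\Delta+1)/G=O(1+z)$, the running time follows from (\ref{eq:bkz}).
\end{proof}

\subsection{A General Multicast Network}\label{sec:net}

\begin{defn}
A network is a directed acyclic graph with $\poly(n)$ edges, fixed before $\Phi$ is drawn. It has $n$ source nodes, and some other nodes are receivers. Edge $e$ has an integer capacity of $c_e$ bits per sample, where $1\le c_e\le\poly(n)$. Let $c_{\min}=\min_ec_e$.

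In a code of block length $N$, edge $e$ carries $Nc_e$ bits. They may be any function of $\Phi$, shared random coins, and the data at its tail. The code succeeds if every receiver outputs $\mu_1,\dots,\mu_N$. Its complexity $CX$ is the total number of bit operations for the block, including preprocessing of $\Phi$.

Let $F_t(u)$ be the maximum flow into receiver $t$ when each source supplies at most $u$, and let $F(u)=\min_tF_t(u)$. The network \textit{admits probing} if there are a probing set and a rate $w$, with $w/\log n\to\infty$, such that each receiver has a flow in which every source of this set supplies $w$.
\end{defn}

The rate $w$ may be a vanishing fraction of $R$. We consider two schemes, which Table \ref{tab} compares with that of \cite{fme}. Both first multicast the probes of Lemma \ref{lem:probe}.
\begin{itemize}
\item In \textit{Residue Compression}, each source reduces its message modulo a prime of about $R$ bits. The network applies a random linear code, and the receivers use Gaussian elimination.
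\item In \textit{Lattice Compression}, the prime has about $R+P$ bits. A receiver may now have fewer equations than unknowns, and it uses lattice reduction.
\end{itemize}

\begin{table}[t]
\centering
\caption{Requirements of the Schemes, to First Order, for $c_{\min}=\Omega(R)$}\label{tab}
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lccc}
\toprule
\textbf{Method}&\textbf{Total flow}&\textbf{Per source}&\textbf{Complexity}\\
\midrule
$\ell_1$ \cite{fme}&$\rho k\log(\frac nk)(R+P)$&$R+P$&$\poly(n)$\\
Residue&$kR$&$\le R$&$\poly(n)$\\
Lattice&$kR$&$\le R+P$&$2^{O(n\log n/R)}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{thm}\label{thm:net}
Assume (\ref{eq:regime}) and fix $\delta\in(0,1)$. If the network admits probing, the following codes succeed with probability $1-O(1/n)$.
\begin{enumerate}
\item[(a)] If $F(R)\ge(1+\delta)kR$, there is a code with $CX=\poly(n)$.
\item[(b)] If $F(R+P)\ge(1+\delta)kR$, there is a code with
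\[
CX=2^{O(n\log n/\min\{R,c_{\min}\})}.
\]
\end{enumerate}
Conversely, the following hold for every network and every block length.
\begin{enumerate}
\item[(c)] If $F(R+P)\le(1-\delta)kR$, every code succeeds with probability at most $2^{-\Omega(n)}$.
\item[(d)] If $F(R)\le(1-\delta)kR$ and the LWE hypothesis holds, every code that succeeds with probability at least $1/n$ has $CX\ge2^{\Omega(n/R)}/\poly(n)$.
\end{enumerate}
\end{thm}

We make some remarks before the proof.
\begin{itemize}
\item The bound in (d) is superpolynomial when $R=o(n/\log n)$. This is slightly narrower than (\ref{eq:regime}). The statements of the abstract and the introduction that exclude polynomial time need $R\ll n$ in this sense, which includes every $R\le n^{1-\Omega(1)}$.
\item If $P=o(R)$, the two thresholds coincide. In particular, for the $\pm1$ transform of \cite{fme}, Residue Compression is optimal among all codes, with no hardness assumption.
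\item For a one-stage tree with link rates $r_i$, we have $F(u)=\sum_i\min\{r_i,u\}$. The tree admits probing whenever $\min_ir_i\gg\log n$.
\item Without probing, (a) would include polynomial-time recovery of a $k$-sparse vector of unknown support from $(1+\delta)k$ i.i.d.\ measurements. We make no claim about that problem.
\end{itemize}

\begin{ex}
Let $P=R=\lceil\sqrt n\rceil$. In a one-stage tree, give $\lceil0.6k\rceil$ sources links of rate $2R$. With unrestricted decoding, the other sources need a sum-rate of only $o(kR)$. In polynomial time, under the LWE hypothesis, their least sum-rate is $0.4kR$ to first order.
\end{ex}

\begin{proof}[Proof of Theorem \ref{thm:net}]
Scaling a flow shows that
\[
F(R)\le F(R+P)\le(1+P/R)F(R).
\]
If $P\le\delta R/4$, then (b) and (d) follow from (a) and (c) with margin $\delta/2$. So, in (b) and (d), we may assume $P=\Theta(R)$ and, after decreasing $\delta$, that $P\ge\delta R$.

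\emph{Converses.} By the max-flow min-cut theorem, $F(u)=c+mu$ for some cut. Here, $m$ sources lie on the side of a receiver, and the edges entering that side have total capacity $c$. The receiver's output is determined by $\Phi$, the coins, the messages of these $m$ sources, and $Nc$ further bits.

For (c), take $u=R+P$. Then $m\le k$, and each message takes at most $3n2^{R+P}$ values. Given $\Phi$, the supports and the coins, there are at most $2^{N((1-\delta)kR+k\log3n)}$ outputs. For non-singular $\Phi$, there are $2^{NkR}$ equally likely blocks. This proves (c).

For (d), take $u=R$. A helper simulates the network and sends the $Nc$ bits, and a decoder simulates the receiver's side. Lemma \ref{lem:cut} with $\Delta=\delta k$ proves (d).

\emph{Encoding.} Let $\eta=\delta/12$. Each scheme uses a prime $p>2^R$ with $w_p=\lceil\log p\rceil=O(R)$ bits, found by random sampling. The block length is
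\[
N=\lceil w_p/(\eta c_{\min})\rceil\le n.
\]

A fraction $\eta$ of each edge carries the probes. Each probing source has $N$ symbols from a field of size $2^{w_0}$, where $w_0$ is a large constant times $\log n$. Since $\eta Nc_e\ge R$, edge $e$ has room for at least $\eta Nc_e/(2w_0)$ symbols. Also, $\eta w/(2w_0)\ge1$. So all probes can be routed to each receiver separately, and a random linear code multicasts them. By Lemma \ref{lem:probe}, all receivers learn the supports with probability $1-O(1/n)$.

The rest of edge $e$ carries
\[
\lfloor(1-\eta)Nc_e/w_p\rfloor\ge(1-2\eta)Nc_e/w_p
\]
symbols of $\F_p$. We view them as parallel unit edges, and let $K=\poly(n)$ be the total number of unit edges. Each source reduces its $N$ messages modulo $p$, and the network applies a random linear code. A receiver $t$ obtains $Mx^*$ over $\F_p$, where $x^*$ lists the $kN$ non-zero entries of the block. It can compute $M$ from $\Phi$, the coins and the supports.

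Suppose the original network has a flow to $t$ in which source $i$ supplies $r_i\le w_p$. Then the unit edges support a flow in which it supplies $Na_i$, where
\begin{equation}\label{eq:ai}
a_i=(1-2\eta)r_i/w_p\le1.
\end{equation}
We bound the failure probability of one receiver, given the true supports, by $n^{-\omega(1)}$. A union bound over the receivers then completes the proof.

\emph{Decoding in (a).} Take $2^R<p<2^{R+1}$, and let $k'=\lfloor(1+\delta/2)k\rfloor$. The hypothesis gives $\sum_ia_i\ge k'$. So there is an integral flow of value $Nk'$ in which each source supplies at most $N$ units. List these units source by source, and assign them cyclically to the $N$ times. Each time $\tau$ receives a set $I_\tau$ of $k'$ distinct sources, chosen independently of $\Phi$.

An entry of $\Phi$ takes any residue modulo $p$ with probability at most $1/2$. A vector in a subspace of dimension $j$ is determined by some $j$ fixed coordinates. So a column of length $k'$ lies in a given subspace of dimension less than $k$ with probability at most $2^{-(k'-k)}$. Hence, all the submatrices $\Phi_{I_\tau,S_\tau}$ have rank $k$ over $\F_p$, except with probability $Nk2^{-(k'-k)}$.

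In this event, routing the residues of $I_\tau$ at time $\tau$ along the flow is a choice of coefficients for which $M$ has rank $kN$. So some $kN\times kN$ minor of $M$ is a non-zero polynomial in the coefficients, of degree at most $kNK$. By the Schwartz-Zippel lemma, it vanishes with probability at most $kNK/p=n^{-\omega(1)}$. Gaussian elimination gives $x^*$ modulo $p$, and therefore $x^*$.

\emph{Decoding in (b).} Let $B=2^{(1+\eta)R}$, and take $nqB<p\le2nqB$. Choose a flow with $r_i\le R+P$ and $\sum_ir_i=(1+\delta)kR$. Let $a=\lfloor\sum_ia_i\rfloor$. Since $P\ge\delta R$, we have $a\le k$. In the notation of Lemma \ref{lem:count}, $w_p=b+O(1)$, and
\begin{align}
\sigma&=ab-(k+1)L\nonumber\\
&\ge\big((1-2\eta)(1+\delta)-1-\eta-o(1)\big)kR\nonumber\\
&\ge\delta kR/2.\label{eq:sigma}
\end{align}

Fix $\Phi$ and the supports. Consider a non-zero integer vector $v=(v_1,\dots,v_N)$, where $v_\tau\in[-B,B]^k$ is placed on $S_\tau$. Let $J_\tau(v_\tau)$ be the set of zero coordinates of $\Phi v_\tau$. These are also its zero coordinates modulo $p$, because $p>nqB$.

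Run the linear code with the messages $\Phi v_\tau$. Call a source live if one of its $N$ residues is non-zero. By (\ref{eq:ai}) and flow integrality, there are $r$ edge-disjoint paths from live sources to $t$, where
\[
r\ge N\sum_{i\text{ live}}a_i\ge\sum_{\tau:\,v_\tau\ne0}\big(a-|J_\tau(v_\tau)|\big)_+ .
\]
If $Mv=0$, each path contains an edge that carries zero although its tail holds a non-zero symbol. Expose the edges in topological order. For each edge, this event has conditional probability at most $1/p$. Hence,
\[
\Pr(Mv=0\mid\Phi)\le\binom Kr p^{-r}\le(K/p)^r.
\]
Summing over $v$, the probability that $M$ has such a kernel vector is at most $\prod_\tau(1+Z_\tau)-1$, where
\[
Z_\tau=\sum_{x\in\Z^k:\ 0<\|x\|_\infty\le B}(K/p)^{(a-|J_\tau(x)|)_+}.
\]

The rows of $\Phi$ are independent, so $\Pr(|J_\tau(x)|\ge j)\le\binom nj\theta(x)^j$. Therefore,
\begin{align*}
\E Z_\tau&\le\sum_x\sum_{j=0}^a\binom nj\theta(x)^j(K/p)^{a-j}\\
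&\le2^n\Big(\sum_x\theta(x)^a+(2B+1)^k(K/p)^a\Big).
\end{align*}
The first term in parentheses is $2^{-\Omega(kR)}$, by Lemma \ref{lem:count}, (\ref{eq:sigma}) and $b^2=O(R^2)=o(kR)$. The second is at most $2^{-\sigma+O(k\log n)}$. So $\E Z_\tau=2^{-\Omega(kR)}$. By Markov's inequality, $M$ has no non-zero kernel vector in $[-B,B]^{kN}$, except with probability $2^{-\Omega(kR)}$.

Lemma \ref{lem:embed} now applies with $G=\eta R$ and a lattice of rank $kN+1$. Since $(kN+1)/G=O(n/\min\{R,c_{\min}\})$, the running time follows from (\ref{eq:bkz}).
\end{proof}

\section{Conclusions}

We studied the trade-off proposed in \cite{fme} for high-resolution sparse integer sources. For a one-stage tree with known support and $P=\Theta(R)$, we showed that dropping $\Delta$ of the $k$ sources needed by linear algebra costs time $2^{\tilde\Theta(\Delta^2/(kP))}$, in the range of Theorem \ref{thm:tree}. For multicast networks that admit probing, we showed that the unrestricted threshold is $F(R+P)=kR$. When $R=o(n/\log n)$, the polynomial-time threshold is $F(R)=kR$. The complexity lower bounds rest on the LWE hypothesis, and the other results are unconditional.

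Some questions remain. The exponents in the upper and lower bounds differ by a logarithmic factor. For general networks, we determined the complexity only at a constant relative distance from the two thresholds, and only for links of capacity $\Omega(R)$. Our results do not cover a constant resolution $R$, or free preprocessing of $\Phi$.

\end{document}
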